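\documentclass[final,3p,times,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\no}[1]{\overline{#1}}
\def\I{\mathcal{I}}
\def\F{\mathcal{F}}
\def\C{\mathcal{C}}
\def\B{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A short proof of the probability propagation rules\\
for the three Aristotelian figures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For three logically independent terms, Gilio, Pfeifer, and Sanfilippo
(Figure~I) and Pfeifer and Sanfilippo (Figures~II and~III) determined the
coherent probabilities of the conclusion of a syllogism from those of its
premises and of a conditional event expressing existential import. We give one
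short proof of these rules, for precise and for interval-valued assessments,
with conditioning events of probability zero included. Up to renaming and
negation, the three figures involve the same four conditional events. We show
directly from the betting definition that coherence on these four events is a
pair of inequalities. Each rule is obtained by solving this pair for one
variable, so no linear programming or coherence-checking algorithm is needed.
We then recover the validity, under conditional event existential import, of
the eighteen traditionally valid syllogisms of these figures. The proof also
reduces the rules of Figures~II and~III to that of Figure~I.
\end{abstract}

\end{frontmatter}

\section{Motivation and outline.}

A categorical syllogism relates a subject $S$ to a predicate $P$ through a
middle term $M$. In Aristotle's three figures the major and the minor premise
have the term orders $M$--$P$, $S$--$M$ (Figure~I), $P$--$M$, $S$--$M$
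(Figure~II), and $M$--$P$, $M$--$S$ (Figure~III). The conclusion has the order
$S$--$P$. When sentences are read as constraints on conditional probabilities
(see, e.g., \cite{ADP91,CO99,GPS16}), one may ask which probabilities of the
conclusion are compatible with given probabilities of the premises.

Pfeifer and Sanfilippo \cite{PS24} answer this question in the setting of de
Finetti's coherence (\cite{dF74}; see also \cite{CS02}), where a conditioning
event may have probability zero. The two premises alone leave the conclusion
unconstrained. A third premise, which expresses existential import, leads to an
explicit propagation rule in each figure, and these rules validate the
traditional syllogisms. The rule of Figure~I is due to Gilio, Pfeifer, and
Sanfilippo \cite{GPS15,GPS16}; those of Figures~II and~III were presented in
\cite{PS18,PS19}. In \cite{GPS15,PS24} the bounds are found by executing the
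algorithm of Biazzo and Gilio \cite{BG00} symbolically, once for each bound in
each figure. This involves parametric linear programs and further cycles for
zero probabilities. Coherence of the premises and the interval-valued rules
are then treated figure by figure.

We replace these computations by a single argument. The three figures are three
ways of choosing a conclusion from the family
\[
\C=\big(H|(H\vee K),\; K|H,\; E|H,\; E|K\big).
\]
For logically independent $E,H,K$, we prove that $(t,q,u,v)\in[0,1]^4$ is
coherent on $\C$ if and only if
\[
t(q+u-1)\;\le\;(1-t+tq)\,v\;\le\;1-t+tu .
\]
Solving for $u$, $q$, or $v$ gives the rule of Figure~I, II, or III,
respectively. In this way we reprove, under the same hypotheses, the
propagation rules (Theorems~5--10), the total coherence results
(Propositions~1--6), and the validity results for the three figures in
\cite{PS24}. Apart from definitions, nothing from that paper or its
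predecessors is used in the proofs.

Several ingredients are old. The two inequalities are the rule of Figure~I
without denominators. For $t,q>0$ they also amount to bounds in the
\emph{quantified syllogism} of Dubois, Prade, and Toucas
(\cite{DP88,DPT90,ADP91}; see Remark~\ref{REM:QS}). We use de Finetti's device
of adding up fair bets and the Fr\'echet bounds for a conjunction \cite{Fr35}.
Keeping a separate distribution on a conditioning event that may be null is the
idea behind the zero layers of \cite{CS02}. Collecting all syllogisms in one
form is the idea of Ladd-Franklin's antilogism \cite{La83}, and
\cite[Section~8.2]{PS24} already exchanges a premise with the negated
conclusion to reduce valid syllogisms to Figure~I. What we add is the
observation that such an exchange works for the numerical rules, together with
direct proofs of the common criterion and of its interval version.

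Sections~\ref{SEC:PRE} and~\ref{SEC:VAL} fix the definitions.
Section~\ref{SEC:COMMON} contains the main argument. Sections~\ref{SEC:I},
\ref{SEC:II}, and~\ref{SEC:III} read off the rules and the valid syllogisms of
the three figures. Section~\ref{SEC:RED} states the reduction to Figure~I, and
Section~\ref{SEC:END} closes with comments on the scope of the proof.

\section{Preliminary notions on coherence.}\label{SEC:PRE}

We identify events with their indicators, and write $EH$ for conjunction and
$\no{E}$ for negation. Three events are \emph{logically independent} if all
eight constituents that they generate are possible. Let $(p_1,\dots,p_n)$ be an
assessment on a family $\F=(E_1|H_1,\dots,E_n|H_n)$ of conditional events, with
every $H_j$ possible. A unit bet on $E_j|H_j$ has the gain $g_j=H_j(E_j-p_j)$.

\begin{definition}\label{DEF:COH}
The assessment is \emph{coherent} if, for every nonempty
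$J\subseteq\{1,\dots,n\}$ and all real stakes $s_j$, the gain
$G=\sum_{j\in J}s_jg_j$ satisfies $\min G\le 0\le\max G$ on the event
$H_J=\bigvee_{j\in J}H_j$.
\end{definition}

Four facts are immediate from this definition.
\begin{itemize}
\item[(a)] A restriction of a coherent assessment is coherent.
\item[(b)] If $EH$ and $\no{E}H$ are possible, an assessment $p$ on $E|H$ alone
is coherent exactly when $p\in[0,1]$, since the gain takes the values $s(1-p)$
and $-sp$. Hence we need only consider values in $[0,1]$.
\item[(c)] Assessing $p$ on $E|H$ is equivalent to assessing $1-p$ on
$\no{E}|H$, since the two gains differ only in sign.
\item[(d)] The condition for $J$ holds if some probability distribution on the
constituents in $H_J$ gives mean zero to every $g_j$, $j\in J$, since $G$ then
has mean zero too.
\end{itemize}

An \emph{imprecise assessment} on $\F$ is a set $\I\subseteq[0,1]^n$. It is
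\emph{g-coherent} if some point of $\I$ is coherent, and \emph{totally
coherent} if it is nonempty and all its points are coherent \cite{GI98}. The
\emph{set of coherent extensions} of $\I$ to a further conditional event is
\[
\Sigma=\{z\in[0,1]:\ \I\times\{z\}\text{ is g-coherent on the enlarged family}\}.
\]
Intervals are nonempty and may be single points. Thus each interval-valued
rule below contains the precise rule as a special case.

\section{Validity and existential import.}\label{SEC:VAL}

We follow the semantics of \cite{PS24}. The terms $S,M,P$ are logically
independent events, and the four sentence types are interpreted as in
Table~\ref{TAB:TYPES}. The \emph{mood} of a syllogism lists the types of its
major premise, minor premise, and conclusion.

\begin{table}[ht]\centering
\begin{tabular}{lll}\hline
Type & Sentence & Constraint\\\hline
A & Every $X$ is $Y$ & $p(Y|X)=1$\\
E & No $X$ is $Y$ & $p(Y|X)=0$\\
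I & Some $X$ is $Y$ & $p(Y|X)>0$\\
O & Some $X$ is not $Y$ & $p(Y|X)<1$\\\hline
\end{tabular}
\caption{The sentence types as probabilistic constraints.}\label{TAB:TYPES}
\end{table}

\begin{definition}
Let the premises of an inference form a g-coherent assessment, let $\Sigma$ be
its set of coherent extensions to the conditional event in the conclusion, and
let $\I'$ be the set of values which the conclusion allows. The inference is
\emph{valid} if $\Sigma\subseteq\I'$, and \emph{strictly valid}
(\emph{s-valid}) if $\Sigma=\I'$.
\end{definition}

\begin{definition}
The \emph{conditional event existential import assumption} is the additional
premise $p(S|(S\vee M))>0$ in Figure~I, $p(S|(S\vee P))>0$ in Figure~II, and
$p(M|(S\vee M))>0$ in Figure~III.
\end{definition}

\section{The common form of the three figures.}\label{SEC:COMMON}

In this section we characterize coherence on $\C$, first for precise and then
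for interval-valued assessments. We then identify each figure with $\C$.

\subsection{Coherence on the common family.}

\begin{theorem}\label{THM:MAIN}
Let $E,H,K$ be logically independent, let $(t,q,u,v)\in[0,1]^4$ be an
assessment on $\C=(H|(H\vee K),K|H,E|H,E|K)$, and put $k=1-t+tq$. The
assessment is coherent if and only if
\begin{equation}\label{EQ:MAIN}
t(q+u-1)\;\le\;kv\;\le\;1-t+tu .
\end{equation}
\end{theorem}

\begin{proof}
We work on $H\vee K$. There $K=1-H+HK$, and the four gains are
\[
g_1=H-t,\qquad g_2=HK-qH,\qquad g_3=EH-uH,\qquad g_4=EK-vK .
\]

\emph{Necessity.} Write $X\simeq Y$ if $X-Y$ is a linear combination of
$g_1,\dots,g_4$. This equivalence relation respects sums and scalar multiples,
so we obtain in turn
\[
H\simeq t,\qquad HK\simeq tq,\qquad EH\simeq tu,\qquad K\simeq k,\qquad
EK\simeq kv .
\]
Suppose that $X\ge0$ and $X\simeq c$ for a constant $c$. By coherence the gain
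$X-c$ takes a value $\le0$, and hence $c\ge0$. Now
\[
HK+EH-H\;\le\;EK\;\le\;1-H+EH ,
\]
as this reads $K+E-1\le EK\le E$ when $H=1$, and $0\le EK\le1$ when $H=0$.
Taking for $X$ the difference of the two sides of each inequality gives
\eqref{EQ:MAIN}.

\emph{Sufficiency.} Put $a=\max\{0,q+u-1\}$ and $b=\min\{q,u\}$, so that
$a\le b$. From \eqref{EQ:MAIN} and $0\le kv\le 1-t+tq$ we get
$ta\le kv\le tb+(1-t)$. Therefore
\[
kv=tr+(1-t)s\qquad\text{for some } r\in[a,b],\ s\in[0,1].
\]
Define probability distributions $\mu$ and $\nu$ on the six constituents in
$H\vee K$, all of which are possible, by
\[
\begin{array}{c|cccccc}
 & EHK & \no{E}HK & EH\no{K} & \no{E}H\no{K} & E\no{H}K & \no{E}\,\no{H}K\\\hline
\mu & r & q-r & u-r & 1-q-u+r & 0 & 0\\
\nu & 0 & 0 & 0 & 0 & s & 1-s
\end{array}
\]
The mixture $t\mu+(1-t)\nu$ gives the events $H,HK,EH,K,EK$ the masses
$t,tq,tu,k,kv$, so it gives all four gains mean zero. By (d), this settles
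every $J$ with $H_J=H\vee K$. The remaining sets are $J\subseteq\{2,3\}$ and
$J=\{4\}$. For the former apply (d) to $\mu$, which is a distribution on $H$
with $\mu(K)=q$ and $\mu(E)=u$. For the latter apply (b).
\end{proof}

It is convenient to write \eqref{EQ:MAIN} as $\varphi\ge0$ and $\psi\ge0$,
where
\begin{equation}\label{EQ:SLACK}
\begin{aligned}
\varphi&=kv-t(q+u-1)=(1-t)v+t\big(1-u-q(1-v)\big),\\
\psi&=1-t+tu-kv=(1-t)(1-v)+t(u-qv).
\end{aligned}
\end{equation}

\begin{theorem}\label{THM:BOX}
Let $E,H,K$ be logically independent, let
$\B=[t_1,t_2]\times[q_1,q_2]\times[u_1,u_2]\times[v_1,v_2]\subseteq[0,1]^4$,
and put $k_1=1-t_1+t_1q_1$. Then $\B$ is g-coherent on $\C$ if and only if
\begin{equation}\label{EQ:BOX}
t_1(q_1+u_1-1)\le k_1v_2\qquad\text{and}\qquad k_1v_1\le 1-t_1+t_1u_2 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{EQ:SLACK}, the condition $\varphi\ge0$ is preserved when $q$ or $u$
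decreases or $v$ increases. It is also preserved when $t$ decreases, because
$\varphi$ is affine in $t$ and nonnegative at $t=0$. Likewise, $\psi\ge0$ is
preserved when $t$, $q$, or $v$ decreases or $u$ increases. Thus
\eqref{EQ:BOX} says exactly that the closed sets $\B\cap\{\varphi\ge0\}$ and
$\B\cap\{\psi\ge0\}$ are both nonempty. They cover $\B$, since
$\varphi+\psi=1-tq\ge0$. As $\B$ is connected, they are both nonempty if and
only if they meet. By Theorem~\ref{THM:MAIN}, their intersection is the set of
coherent points of $\B$.
\end{proof}

\begin{remark}\label{REM:QS}
For $t,q>0$ put $\rho=tq/k$, which is the value of $p(H|K)$. Then
\eqref{EQ:MAIN} reads
\[
q\Big(1-\frac{1-v}{\rho}\Big)\le u\le 1-q+\frac{qv}{\rho}.
\]
These bounds occur in formulas (3) and (4) of \cite{ADP91}. The form
\eqref{EQ:MAIN} involves no division, and so it holds on the boundary of the
cube without case distinctions.
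\end{remark}

\subsection{The figures as instances of the common family.}

From now on $A,B,C$ are logically independent events, which stand for $S,M,P$
in the syllogisms. As in \cite{PS24}, $x$ and $y$ are the assessments on the
major and the minor premise, $t$ is the assessment on the conditional event of
the existential import, and $z$ is the assessment on the conclusion.
Table~\ref{TAB:SUB} shows that each figure is the family $\C$ in a different
order. For Figure~II we use (c) twice.

\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc|cc}\hline
Figure & $x$ & $y$ & $t$ & $z$ & $(E,H,K)$ & $(t,q,u,v)$\\\hline
I & $C|B$ & $B|A$ & $A|(A\vee B)$ & $C|A$ & $(C,A,B)$ & $(t,y,z,x)$\\
II & $B|C$ & $\no{B}|A$ & $A|(A\vee C)$ & $\no{C}|A$ & $(B,A,C)$ & $(t,1-z,1-y,x)$\\
III & $C|B$ & $A|B$ & $B|(A\vee B)$ & $C|A$ & $(C,B,A)$ & $(t,y,x,z)$\\\hline
\end{tabular}
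\caption{The conditional events of the three figures and their identification
with $\C$.}\label{TAB:SUB}
\end{table}

\begin{proposition}\label{PROP:TOTAL}
In each figure of Table~\ref{TAB:SUB}, the assessment $[0,1]^3$ is totally
coherent
\textup{(i)} on the conditional events assessed by $(x,y,z)$, and
\textup{(ii)} on those assessed by $(x,y,t)$.
\end{proposition}

\begin{proof}
By \eqref{EQ:SLACK}, both $\varphi$ and $\psi$ are nonnegative whenever $t=0$,
or $u=v$, or $q=0$. So any $(x,y,z)$ is coherently extended by $t=0$, and any
$(x,y,t)$ is coherently extended by $z=x$ in Figures~I and~III and by $z=1$ in
Figure~II. Now apply (a).
\end{proof}

By (i), the two premises alone do not constrain the conclusion. By (ii), all
the premise sets considered below are g-coherent. In the next three sections
\[
\I=[x_1,x_2]\times[y_1,y_2]\times[t_1,t_2]\subseteq[0,1]^3 .
\]

\section{Figure I.}\label{SEC:I}

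\subsection{Probability propagation in Figure I.}

Here we solve for $u$ and obtain Theorems~5 and~6 of \cite{PS24}.

\begin{theorem}\label{THM:I}
For logically independent $A,B,C$, the set of coherent extensions of $\I$ on
$(C|B,B|A,A|(A\vee B))$ to $C|A$ is $[0,1]$ if $t_1=0$. If $t_1>0$, it is
\[
\left[\max\Big\{0,\;x_1y_1-\frac{(1-t_1)(1-x_1)}{t_1}\Big\},\;
\min\Big\{1,\;(1-x_2)(1-y_1)+\frac{x_2}{t_1}\Big\}\right].
\]
\end{theorem}

\begin{proof}
For $\B=[t_1,t_2]\times[y_1,y_2]\times\{z\}\times[x_1,x_2]$ we have
$k_1=1-t_1+t_1y_1$, and \eqref{EQ:BOX} becomes
\[
t_1x_1y_1-(1-t_1)(1-x_1)\;\le\;t_1z\;\le\;t_1(1-x_2)(1-y_1)+x_2 .
\]
If $t_1=0$ this holds for every $z$. Otherwise divide by $t_1$.
\end{proof}

\subsection{Valid syllogisms of Figure I.}

\begin{corollary}\label{COR:I}
Under the assumption $p(S|(S\vee M))>0$, Barbara \textup{(AAA)}, Darii
\textup{(AII)}, Celarent \textup{(EAE)}, and Ferio \textup{(EIO)} are s-valid.
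Barbari \textup{(AAI)} and Celaront \textup{(EAO)} are valid but not s-valid.
\end{corollary}

\begin{proof}
For a precise assessment with $t>0$, Theorem~\ref{THM:I} gives $[y,1]$ if
$x=1$, and $[0,1-y]$ if $x=0$. The minor premise is $y=1$ (type A) or $y>0$
(type I). Taking unions, the premises AA, AI, EA, EI give
$\Sigma=\{1\}$, $(0,1]$, $\{0\}$, $[0,1)$ on $P|S$. These sets are exactly the
types A, I, E, O. Barbari and Celaront follow from the proper inclusions
$\{1\}\subset(0,1]$ and $\{0\}\subset[0,1)$.
\end{proof}

\section{Figure II.}\label{SEC:II}

\subsection{Probability propagation in Figure II.}

Here we solve for $q$ and obtain Theorems~7 and~8 of \cite{PS24}.

\begin{theorem}\label{THM:II}
For logically independent $A,B,C$, the set of coherent extensions of $\I$ on
$(B|C,\no{B}|A,A|(A\vee C))$ to $\no{C}|A$ is $[z^*,1]$, where
\[
z^*=\begin{cases}
\dfrac{x_1+y_1t_1-1}{t_1x_1}, & \text{if } x_1+y_1t_1>1,\\[2ex]
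\dfrac{t_1-x_2-y_2t_1}{t_1(1-x_2)}, & \text{if } x_2+y_2t_1<t_1,\\[2ex]
0, & \text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
For $\B=[t_1,t_2]\times\{1-z\}\times[1-y_2,1-y_1]\times[x_1,x_2]$ we have
$k_1=1-t_1z$, and \eqref{EQ:BOX} becomes
\[
t_1-x_2-y_2t_1\le t_1(1-x_2)\,z\qquad\text{and}\qquad
x_1+y_1t_1-1\le t_1x_1\,z .
\]
An inequality whose left side is nonpositive imposes no restriction on $z$.
Both inequalities hold at $z=1$, so a positive left side forces a positive
coefficient of $z$, by which we may divide. The left sides cannot both be
positive, for then $1<x_1+y_1t_1\le x_2+y_2t_1<t_1$.
\end{proof}

\subsection{Valid syllogisms of Figure II.}

\begin{corollary}\label{COR:II}
Under the assumption $p(S|(S\vee P))>0$, Camestres \textup{(AEE)}, Baroco
\textup{(AOO)}, Cesare \textup{(EAE)}, and Festino \textup{(EIO)} are s-valid.
Camestrop \textup{(AEO)} and Cesaro \textup{(EAO)} are valid but not s-valid.
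\end{corollary}

\begin{proof}
For a precise assessment with $t>0$, Theorem~\ref{THM:II} gives $[y,1]$ if
$x=1$, and $[1-y,1]$ if $x=0$. Since $y=p(\no{M}|S)$, the minor premises E, O,
A, I mean $y=1$, $y>0$, $y=0$, $y<1$. Hence AE and EA give $\Sigma=\{1\}$ on
$\no{P}|S$, which is type E, while AO and EI give $\Sigma=(0,1]$, which is
type O. Camestrop and Cesaro follow from the proper inclusion
$\{1\}\subset(0,1]$.
\end{proof}

\section{Figure III.}\label{SEC:III}

\subsection{Probability propagation in Figure III.}

Here we solve for $v$ and obtain Theorems~9 and~10 of \cite{PS24}.

\begin{theorem}\label{THM:III}
For logically independent $A,B,C$, the set of coherent extensions of $\I$ on
$(C|B,A|B,B|(A\vee B))$ to $C|A$ is $[z^*,z^{**}]$, where
\begin{align*}
z^*&=\begin{cases}
\dfrac{t_1(x_1+y_1-1)}{1-t_1(1-y_1)}, & \text{if } t_1(x_1+y_1-1)>0,\\[2ex]
0, & \text{otherwise,}
\end{cases}\\[1ex]
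z^{**}&=\begin{cases}
1-\dfrac{t_1(y_1-x_2)}{1-t_1(1-y_1)}, & \text{if } t_1(y_1-x_2)>0,\\[2ex]
1, & \text{otherwise.}
\end{cases}
\end{align*}
\end{theorem}

\begin{proof}
For $\B=[t_1,t_2]\times[y_1,y_2]\times[x_1,x_2]\times\{z\}$ we have
$k_1=1-t_1(1-y_1)$, and \eqref{EQ:BOX} becomes
\[
t_1(x_1+y_1-1)\le k_1z\qquad\text{and}\qquad t_1(y_1-x_2)\le k_1(1-z).
\]
A nonpositive left side imposes no restriction. Each left side is at most
$t_1y_1\le k_1$, so if it is positive we may divide by $k_1$.
\end{proof}

\subsection{Valid syllogisms of Figure III.}

\begin{corollary}\label{COR:III}
Under the assumption $p(M|(S\vee M))>0$, Darapti \textup{(AAI)}, Datisi
\textup{(AII)}, Disamis \textup{(IAI)}, Felapton \textup{(EAO)}, Ferison
\textup{(EIO)}, and Bocardo \textup{(OAO)} are s-valid.
\end{corollary}

\begin{proof}
Each of the premise pairs AA, AI, IA implies $x+y>1$. As $t>0$,
Theorem~\ref{THM:III} gives $0\notin\Sigma$. Each pair also allows $x=y=1$,
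where the interval is $[t,1]$, and $t$ ranges over $(0,1]$. So $\Sigma=(0,1]$,
which is type I. Replacing $P$ by $\no{P}$ and using (c) turns these three
syllogisms into the other three.
\end{proof}

\section{Reduction to Figure I.}\label{SEC:RED}

At the end of \cite[Section~8.2]{PS24} it is left open how far the three
propagation rules can be reduced to one another. Comparing the rows of
Table~\ref{TAB:SUB} gives an answer. Let $\Sigma_{\mathrm{I}}(x,y,t)$,
$\Sigma_{\mathrm{II}}(x,y,t)$, and $\Sigma_{\mathrm{III}}(x,y,t)$ be the sets
of coherent extensions of the precise assessment $(x,y,t)$ in the three
figures.

\begin{corollary}
For logically independent terms and all $x,y,t,z\in[0,1]$,
\begin{align*}
z\in\Sigma_{\mathrm{II}}(x,y,t)&\iff 1-y\in\Sigma_{\mathrm{I}}(x,1-z,t),\\
z\in\Sigma_{\mathrm{III}}(x,y,t)&\iff x\in\Sigma_{\mathrm{I}}(z,y,t).
\end{align*}
\end{corollary}

\begin{proof}
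Both sides of the first equivalence say that $(t,1-z,1-y,x)$ is coherent on
$\C$. Both sides of the second say that $(t,y,x,z)$ is coherent on $\C$.
\end{proof}

This is a numerical form of \emph{reductio ad impossibile}. The conclusion
changes places with the minor premise in Figure~II and with the major premise
in Figure~III, while the value $t$ stays fixed. No sentence is converted, so
the failure of conversion in this semantics \cite[Section~8.1]{PS24} is no
obstacle.

\section{Concluding remarks.}\label{SEC:END}

The three propagation rules describe one set of coherent assessments, the set
given by \eqref{EQ:MAIN}. Its description takes a pointwise inequality between
indicators and a mixture of two distributions. The interval-valued rules take
one further step, in which connectedness lets us satisfy the two inequalities
separately. Logical independence is needed only to make the constituents in the
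sufficiency proof possible, so \eqref{EQ:MAIN} remains a necessary condition
under logical dependencies, provided that $H$ and $K$ are possible.

The argument relies on the fact that, in each of Aristotle's figures, the
premises and the conclusion are conditioned on only two of the three terms. In
Figure~IV the conditional events $M|P$, $S|M$, and $P|S$ have three different
conditioning events, and we make no claim about that figure.

\end{document}
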